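# On why verifying an Embedded Bayesian Network takes exponentially many independence tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Geiger, Paz and Pearl proved that checking the independencies asserted by a Bayesian network with hidden variables can require $2^k$ independence tests on $2k+2$ observed variables. We give a short, self-contained proof of this theorem. It needs one fact about connected sets of vertices and one explicit distribution, in which the parity of a single set of variables is biased. No axioms of independence, completeness theorem or induction are used. The bound holds already for strictly positive distributions on binary variables. We also show that it survives when the tester may ask about statements that the network does not assert.

## 1 Introduction

A Bayesian network makes claims that can be checked against data. It may assert exponentially many conditional independencies, but one test per vertex confirms them all [Pe88]. An Embedded Bayesian network also has bidirected edges, each standing for an unobserved common cause of two variables. Geiger, Paz and Pearl [GPP94] showed that these edges make checking hard. They exhibited networks $G_k$ on $2k+2$ vertices whose independencies cannot be confirmed by fewer than $2^k$ tests (their Theorems 3 and 4).

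Their proof has three stages. Conditional statements are first replaced by marginal ones. The completeness theorem of [GPP91] then turns entailment between marginal statements into derivability by three rules. Finally, an induction on derivations, with a case for each rule, shows that $2^k$ particular statements cannot be derived from the others.

We keep their networks and their $2^k$ statements, and replace all three stages by a direct counterexample. If fewer than $2^k$ tests are made, one of $2^k$ special sets of variables is never examined as a whole. A bias in the parity of that set violates the network and changes no answer. The complete argument consists of Lemmas 1 and 2 and Theorems 1 and 2.

The tests counted in [GPP94] concern statements asserted by the network. Section 5, which is not needed for their theorem, obtains the same bound when any statement may be tested.

The ingredients are familiar. Parity distributions go back to Bernstein's example of pairwise independent events, and they serve as counterexamples in the completeness proof of [GPP91]. The role of connected sets in bidirected graphs is described in [Ri03, DR08]. Our contribution is to apply parity directly to conditional statements, which makes the passage through axioms unnecessary. We know of no earlier proof of the theorem other than that of [GPP94].

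## 2 Preliminaries

Let $U$ be a set of $n$ variables with finite domains. A *probability model* is a joint distribution $P$ of these variables. It is *strictly positive* if no assignment has probability zero.

A *statement* is an expression $I(X,Z,Y)$, where $X,Y,Z\subseteq U$ are disjoint and $X,Y$ are nonempty. It *holds* in $P$ if

$$P(\mathbf X,\mathbf Y,\mathbf Z)\,P(\mathbf Z)=P(\mathbf X,\mathbf Z)\,P(\mathbf Y,\mathbf Z) \tag{1}$$

for all values $\mathbf X,\mathbf Y,\mathbf Z$ of the three sets. We write $M(P)$ for the set of statements that hold in $P$. The *scope* of $I(X,Z,Y)$ is the set $X\cup Y\cup Z$. A statement holds whenever the marginal distribution on its scope is uniform, since the variables of the scope are then mutually independent.

In the models we construct, each variable takes the values $+1$ and $-1$. For $A\subseteq U$, let $\chi_A$ be the product of the variables in $A$. Summing $\chi_A$ over the two values of any variable in $A$ gives zero.

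## 3 Embedded Bayesian Nets

An *E-dag* $G$ is a graph on $U$ with directed and bidirected edges, without parallel edges or directed cycles. A *trail* is a path with no repeated vertex, taken without regard to direction. An inner vertex of a trail is a *sink* if both of its edges on the trail have an arrowhead at it. A trail is *active by $Z$* if each sink lies in $Z$ or has a descendant there, and no other vertex of the trail lies in $Z$. The set $M(G)$ consists of the statements $I(X,Z,Y)$ for which no trail from $X$ to $Y$ is active by $Z$.

We call $G$ an *I-map* of $P$ if $M(G)\subseteq M(P)$. A set $B\subseteq M(G)$ is a *probabilistic basis* of $G$ if $G$ is an I-map of every $P$ with $B\subseteq M(P)$.

A *test* asks whether one statement holds in $P$. It is a *membership test* if that statement belongs to $M(G)$. A *tester* for $G$ is a deterministic procedure that learns about $P$ only through tests and correctly decides whether $G$ is an I-map of $P$. Each test may depend on the earlier answers.

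We need only graphs in which every edge is bidirected. In such a graph every inner vertex of a trail is a sink, and no vertex has a proper descendant. Hence a trail with endpoints outside $Z$ is active by $Z$ exactly when all its inner vertices lie in $Z$. A set of vertices is *connected* if the subgraph it induces is connected.

**Lemma 1** *Let all edges of $G$ be bidirected.*

*(a) If $X$ and $Y$ are disjoint nonempty sets with no edge between them, then $I(X,\emptyset,Y)\in M(G)$.*

*(b) No statement in $M(G)$ has a connected scope.*

**Proof.** (a) Every trail from $X$ to $Y$ has an inner vertex, so none is active by $\emptyset$.

(b) Suppose $X\cup Y\cup Z$ is connected, and take a shortest trail from $X$ to $Y$ inside this set. An inner vertex in $X$ or $Y$ would give a shorter one. So all inner vertices lie in $Z$, the trail is active by $Z$, and $I(X,Z,Y)\notin M(G)$. □

## 4 Verifying Nets by Membership Tests

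For $k\ge1$, the graph $G_k$ of [GPP94] consists of two cliques, $C=\{c_0,\ldots,c_k\}$ and $D=\{d_0,\ldots,d_k\}$, joined by the edges $c_i\leftrightarrow d_i$ for $1\le i\le k$. All edges are bidirected, and $n=2k+2$.

A *transversal* is a set consisting of $c_0$, $d_0$ and exactly one of $c_i,d_i$ for each $1\le i\le k$. There are $2^k$ transversals. For a transversal $S$, let

$$\sigma_S=I(S\cap C,\ \emptyset,\ S\cap D).$$

No edge joins $S\cap C$ to $S\cap D$, so $\sigma_S\in M(G_k)$ by Lemma 1(a).

**Lemma 2** *No statement in $M(G_k)$ has a scope that properly contains a transversal.*

**Proof.** A proper superset of a transversal contains both $c_i$ and $d_i$ for some $i\ge1$. Its parts in $C$ and in $D$ are then two cliques joined by an edge. It is therefore connected, and Lemma 1(b) applies. □

**Theorem 1** *If $B\subseteq M(G_k)$ and $|B|<2^k$, then there is a strictly positive model on binary variables in which all of $B$ holds, but of which $G_k$ is not an I-map. In particular, every probabilistic basis of $G_k$ has at least $2^k$ statements.*

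**Proof.** Since $|B|<2^k$, some transversal $S$ is not the scope of any statement in $B$. By Lemma 2, no statement in $B$ has a scope containing $S$. Define

$$P_S=2^{-n}\left(1+\tfrac12\chi_S\right).$$

Summing out any variable of $S$ cancels $\chi_S$. Thus $P_S$ is a strictly positive probability model whose marginal is uniform on every set that does not contain $S$. Hence $B\subseteq M(P_S)$.

The marginals on $S\cap C$ and on $S\cap D$ are uniform for the same reason. If $\sigma_S$ held, the marginal on $S$ would be uniform too. But that marginal is $2^{-|S|}(1+\frac12\chi_S)$. So $\sigma_S$ belongs to $M(G_k)$ and fails in $P_S$. □

The main theorem of [GPP94] follows.

**Theorem 2** *A tester for $G_k$ that uses membership tests must make at least $2^k=2^{(n-2)/2}$ of them in the worst case. This is so even if $P$ is known to be a strictly positive model on binary variables.*

**Proof.** Run the tester on the uniform model. Every statement holds there, so every answer is "yes" and the tester accepts. Let $B$ be the set of statements tested. If $|B|<2^k$, the tester receives the same answers on the model given by Theorem 1, and accepts it wrongly. □

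We remark that the bound is exact, because the statements $\sigma_S$ form a basis. Let $I(X,Z,Y)\in M(G_k)$. No edge joins $X$ to $Y$, so up to symmetry $X\subseteq C$ and $Y\subseteq D$. By Lemma 1(b) the scope contains no pair $c_i,d_i$ with $i\ge1$, so it lies in some transversal $S$. If $\sigma_S$ holds, then $X\cup(Z\cap C)$ is independent of $Y\cup(Z\cap D)$. Factoring each of the four terms of Eq. (1) accordingly shows that its two sides agree.

## 5 Verifying Nets by Arbitrary Tests

A tester allowed to leave $M(G_k)$ can recognize complete independence in $n-1$ tests, so the uniform model is no longer a hard input. We replace it by a model in which every test with too large a scope is answered "no". To do so we bias many parities at once, using the expansion of a binary distribution in the products $\chi_A$ [Ba61].

**Lemma 3** *Let $\mathcal F$ be a family of nonempty subsets of $U$ that is closed under taking supersets. There is a strictly positive model $Q_{\mathcal F}$ on binary variables in which a statement fails if and only if its scope belongs to $\mathcal F$.*

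**Proof.** Let $\varepsilon=4^{-n}$ and

$$Q_{\mathcal F}=2^{-n}\Big(1+\varepsilon\sum_{A\in\mathcal F}\chi_A\Big).$$

This function is positive because $|\mathcal F|<2^n$, and it sums to one because each $\chi_A$ sums to zero. Its marginal on a set $V$ is

$$2^{-|V|}\Big(1+\varepsilon\sum_{A\in\mathcal F,\ A\subseteq V}\chi_A\Big). \tag{2}$$

Consider a statement $I(X,Z,Y)$ with scope $W$. If $W\notin\mathcal F$, then no member of $\mathcal F$ lies in $W$. The marginal on $W$ is uniform, and the statement holds.

Suppose $W\in\mathcal F$. Let $a,b,c,d$ count the members of $\mathcal F$ contained in $W$, $Z$, $X\cup Z$ and $Y\cup Z$, respectively. By inclusion and exclusion, $a+b-c-d$ counts the members contained in $W$ but in neither $X\cup Z$ nor $Y\cup Z$. The set $W$ is one of them, so $a+b-c-d\ge1$.

Now give every variable the value $+1$. By Eq. (2), the left side of Eq. (1) minus the right side equals $2^{-|W|-|Z|}$ times

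$$(1+\varepsilon a)(1+\varepsilon b)-(1+\varepsilon c)(1+\varepsilon d)\ \ge\ \varepsilon-\varepsilon^2cd\ >\ 0,$$

where the last step uses $c,d<2^n$. So the statement fails. □

**Theorem 3** *Every tester for $G_k$, whatever statements it tests, makes at least $2^k$ tests in the worst case. This is so even if $P$ is known to be a strictly positive model on binary variables.*

**Proof.** Let $\mathcal F$ be the family of all proper supersets of transversals. It contains no transversal, since all transversals have the same size. By Lemmas 2 and 3, $G_k$ is an I-map of $Q_{\mathcal F}$.

For any transversal $S$, the family $\mathcal F\cup\{S\}$ is also closed under supersets. By Lemma 3, $\sigma_S$ fails in $Q_{\mathcal F\cup\{S\}}$, so $G_k$ is not an I-map of this model. By the same lemma, the two models agree on every statement whose scope is not $S$. When run on $Q_{\mathcal F}$, the tester must therefore test a statement with scope $S$, and it must do so for each of the $2^k$ transversals. □

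The proofs of Theorems 1–3 use only three facts about transversals. They have equal size, each splits into two parts with no edge between them, and their proper supersets are connected. Other graphs have more such sets.

Join two vertices by $k$ internally disjoint bidirected paths with three inner vertices each, so that $n=3k+2$. This is the *melon graph*, known for having many minimal separators (see [GM15]). Deleting one inner vertex from each path leaves exactly two components, and restoring any nonempty set of deleted vertices gives a connected set. The three theorems thus hold for this graph with the larger bound $3^k=3^{(n-2)/3}$.

## 6 Discussion

The exponential cost has a simple source. A dependence can be visible in a set of variables and invisible in all its proper subsets, and no statement asserted by $G_k$ is wide enough to cover two transversals. An ordinary Bayesian network escapes this argument because, unless it is complete, it asserts a statement whose scope is all of $U$.

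The argument also shows what an assumption on $P$ must exclude. In $P_S$ the variables are pairwise independent although $\sigma_S$ fails. Suppose $P$ is known to satisfy *composition*, so that independence from each of two sets gives independence from their union. Then each $\sigma_S$ follows from statements about pairs of variables, and $O(k^2)$ tests verify $G_k$. Kang and Tian [KT09] study such savings for more general graphs.

Our results complement several later works. Jeong, Ejaz, Tian and Bareinboim [JETB24] list a sufficient set of tests with polynomial delay, and Theorem 1 shows that no such list can always be short. Zhang, Shiragur and Uhler [ZSU24] prove an exponential lower bound by exhibiting models that few queries distinguish, as we do. Their problem is different: testing membership in a Markov equivalence class of dags under faithfulness.

Lemma 3 also has close relatives. Kirkup [Ki04] writes a distribution with prescribed independent subcollections as a product table plus a table with vanishing margins. Ponce Carrión and Sullivant [PS24, Proposition 3.24] realize prescribed sets of marginal statements by strictly positive binary models. Theorem 3 needs control of conditional statements as well, which the explicit formula in Lemma 3 provides.

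## References

[Ba61] R. R. Bahadur. A representation of the joint distribution of responses to $n$ dichotomous items. In *Studies in Item Analysis and Prediction*, Stanford University Press, 1961.

[DR08] M. Drton and T. S. Richardson. Binary models for marginal independence. *Journal of the Royal Statistical Society B* 70, 2008. arXiv:0707.3794.

[GM15] S. Gaspers and S. Mackenzie. On the number of minimal separators in graphs. arXiv:1503.01203, 2015.

[GPP91] D. Geiger, A. Paz and J. Pearl. Axioms and algorithms for inferences involving probabilistic independence. *Information and Computation* 91, 1991.

[GPP94] D. Geiger, A. Paz and J. Pearl. On testing whether an Embedded Bayesian Network represents a probability model. *Conference on Uncertainty in Artificial Intelligence*, 1994. arXiv:1302.6809.

[JETB24] H. Jeong, A. Ejaz, J. Tian and E. Bareinboim. Testing causal models with hidden variables in polynomial delay via conditional independencies. arXiv:2409.14593, 2024.

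[Ki04] G. A. Kirkup. Random variables with completely independent subcollections. arXiv:math/0409237, 2004.

[KT09] C. Kang and J. Tian. Markov properties for linear causal models with correlated errors. *Journal of Machine Learning Research* 10, 2009.

[Pe88] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[PS24] F. Ponce Carrión and S. Sullivant. Marginal independence and partial set partitions. arXiv:2402.16292, 2024.

[Ri03] T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30, 2003.

[ZSU24] J. Zhang, K. Shiragur and C. Uhler. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759, 2024.
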